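# Non-Markovian policies with infinite occupancy measures

Claude

*Autonomous unpublished manuscript*

## Abstract

A finite occupancy measure can always be generated by a Markovian (stationary, randomized) policy. Laroche, Tachet des Combes and Buckman state the same for σ-finite occupancy measures, but in that generality one Markovian policy is not enough. We determine what is enough, on an arbitrary measurable state space. Every σ-finite occupancy measure is a mixture of occupancy measures of Markovian policies. Two components suffice when episodes terminate almost surely, whereas in general countably many do not. The measure is also generated exactly by a policy with one deterministically updated bit of memory. Finally, any finite list of integrable returns is matched exactly by a single Markovian policy. Each of these four statements fails without σ-finiteness.

## 1 Introduction

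The occupancy measure of a policy records how often, on average, it takes each action in each state. It determines the expected return for every reward function. It is therefore useful to know how simple a policy with a given occupancy measure can be.

For finite measures, a Markovian policy suffices. See Altman [1] and Feinberg and Rothblum [6] for absorbing models, Dufour and Prieto-Rumeau [5] for absorbing models on measurable state spaces, and Piunovskiy and Zhang [13] for arbitrary finite occupancy measures on Borel spaces.

The main theorem of Laroche, Tachet des Combes and Buckman [9] (see also [10]) asserts the same equivalence for σ-finite measures. That extension is false. Feinberg and Sonin [7] had already found transient policies in countable models with no equivalent Markovian policy, and Section 1.1 gives a short counter-example. Two general facts survive. The natural Markovian candidate has an occupancy measure *bounded above* by the target. Exact equality is possible for policies that consult an *unbounded step counter*, by Derman and Strauch [2].

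This paper obtains exact equality with one bit in place of the counter, or with nothing but a random draw before the episode.

**Theorem 1 (Restricted version of Theorem 2).** *In a countable undiscounted MDP, let π visit each state finitely often in expectation. Its occupancy measure is generated by a policy with one bit of memory, and also by a mixture of Markovian policies. If π terminates almost surely, one fair coin toss between two Markovian policies suffices.*

To our knowledge these statements are new even for countable MDPs. The closest mixture results [6, 13] concern finite occupancy measures. The closest one-bit results are those of Kiefer, Mayr, Shirmohammadi and Totzke [8], who approximately optimize the probability of a path property in countable MDPs.

Three ideas in the proofs come from earlier work. Combining one bit with rapidly growing sets of states is done in [8]. Our splitting lemma adapts the abelian property of Diaconis and Fulton [3], in the divisible-mass form of Levine and Peres [11]. Fixing a solution on successively larger pieces is in the spirit of Ornstein [12].

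The rest of this section gives an example and the definitions. Section 2 states and discusses the main theorem, Section 3 applies it, and Section 4 proves it. Section 5 concludes, and Appendix A contains the remaining counter-examples.

### 1.1 Illustrative example

Let $\mathcal S=\{0,1,2,\dots\}$, with no discounting. The episode starts at $0$, where the agent jumps to a state $k\ge1$ of its choice. Afterwards it may move right, move left, or stop. The policy π jumps to $k$ with probability $2^{-k}$, makes $4^k$ round trips between $k$ and $k+1$, and stops. For $k\ge1$,

$$\mu^\pi(k,\text{right})=\mu^\pi(k+1,\text{left})=2^k,\qquad \mu^\pi(k,\text{stop})=2^{-k}.$$

Every state has finite occupancy, and every episode terminates.

A Markovian policy with this occupancy must choose right, left and stop at $k\ge2$ in the proportions $2^k:2^{k-1}:2^{-k}$. It therefore performs a walk that steps right with probability $2/3$ and is killed at $k$ with probability at most $4^{-k}$. The unkilled walk has positive speed, so the killing probabilities are almost surely summable along it. The policy thus runs forever with positive probability, and its total occupancy of "stop" is less than $1$. No Markovian policy has occupancy $\mu^\pi$.

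The gap in [9] lies in its appendix. The finite case is applied there to a truncated MDP with the Markovian projection of π held fixed, although truncation changes that projection.

Two policies repair the example. Let $\varphi_{\rm odd}$ jump to an odd $k$ with probability proportional to $2^{-k}$. At odd $k$ it moves right with probability $4^k/(4^k+1)$ and otherwise stops. At even $k\geq2$ it moves left. Define $\varphi_{\rm even}$ symmetrically. Then $\mu^\pi=\frac23\mu^{\varphi_{\rm odd}}+\frac13\mu^{\varphi_{\rm even}}$. This repair sorts whole trajectories in advance, which cannot be done when transitions are random.

### 1.2 Background and notations

The state space $\mathcal S$ is any measurable space, and the action space $\mathcal A$ is standard Borel. The initial distribution is $p_0$. The transition kernel $p(\cdot|s,a)$ is a sub-probability on $\mathcal S$, and $\kappa(s,a)=1-p(\mathcal S|s,a)$ is the probability of termination. A discount factor γ is included by replacing $p$ with $\gamma p$.

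A *policy* draws each action from a probability kernel given the history. It is *Markovian* if it uses one kernel $\varphi(\cdot|s)$ at all times. In that case we write $P_\varphi(s,\cdot)=\int\varphi(da|s)\,p(\cdot|s,a)$.

For a measure ρ, we write $\rho(f)=\int f\,d\rho$, and $|\rho|$ is its total variation norm. If ρ lives on $\mathcal S\times\mathcal A$, then $\bar\rho$ is its state marginal and $\rho p=\int\rho(ds,da)\,p(\cdot|s,a)$. Functions and subsets of $\mathcal S$ are also regarded as functions and subsets of $\mathcal S\times\mathcal A$.

Every finite measure on $\mathcal S\times\mathcal A$ disintegrates as $\rho=\bar\rho\otimes\varphi_\rho$, for a probability kernel $\varphi_\rho$ that is unique $\bar\rho$-a.e. [5, Lemma 1.1]. By reweighting, the same holds whenever $\bar\rho$ is σ-finite.

**Definition 1 (Relay policy).** A relay policy consists of disjoint measurable sets $Z_0,Z_1\subseteq\mathcal S$ and Markovian policies $\varphi_0,\varphi_1$. Its bit $B_t$ is the index of the set most recently visited by $S_0,\dots,S_t$, and is $0$ if neither has been visited. It draws $A_t$ from $\varphi_{B_t}(\cdot|S_t)$.

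### 1.3 Occupancy measures

The occupancy measure of π is $\mu^\pi=\sum_{t\ge0}\mathbb P^\pi((S_t,A_t)\in\cdot)$. We call it *σ-finite* if its state marginal is σ-finite, which is the condition used in the proof in [9]. Equivalently, $\mu^\pi(w)<\infty$ for some measurable $w:\mathcal S\to(0,1]$.

**Definition 2 (Flow).** A flow from a finite measure $g$ on $\mathcal S$ is a sequence $m=(m_t)_{t\ge0}$ of nonnegative measures on $\mathcal S\times\mathcal A$ with $\bar m_0=g$ and $\bar m_{t+1}=m_tp$. Its *total* is $\nu=\sum_tm_t$. Its *head* and *tail* at time $N$ are $\sum_{t<N}m_t$ and $\sum_{t\ge N}m_t$. It is *terminating* if $|m_t|\to0$.

Every policy defines a flow from $p_0$ with total $\mu^\pi$. Nonnegative combinations of flows are flows. The terms from time $N$ onward form a flow from $\bar m_N$, and may be replaced by any other flow from $\bar m_N$. Summing over $t$ gives

$$\bar\nu=g+\nu p,\qquad \nu(\kappa)=|g|-\lim_t|m_t|.\tag{1}$$

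For a σ-finite total ν, put $P=P_{\varphi_\nu}$ and define its *projection*

$$\mathcal R\nu=\Big(\sum_{t\ge0}gP^t\Big)\otimes\varphi_\nu .$$

This is the occupancy measure of $\varphi_\nu$ started from $g$. Iterating (1) gives $\mathcal R\nu\le\nu$, so $\mathcal R\nu$ does not depend on the version of $\varphi_\nu$. The difference $\eta=\nu-\mathcal R\nu$ satisfies

$$\eta=\bar\eta\otimes\varphi_\nu,\qquad\bar\eta P=\bar\eta.\tag{2}$$

A Markovian policy started from $g$ generates ν if and only if $\mathcal R\nu=\nu$.

## 2 The occupancy measure equivalences

**Theorem 2 (σ-finite occupancy equivalences).** *Let π be a policy with σ-finite occupancy measure μ.*

**(a)** *There are Markovian policies $(\varphi_z)_{z\in[0,1]}$, jointly measurable in $(z,s)$, such that $\mu=\int_0^1\mu^{\varphi_z}\,dz$.*

**(b)** *If π terminates almost surely, then for every $\lambda\in(0,1)$ there are Markovian policies $\varphi_0,\varphi_1$ such that $\mu=\lambda\mu^{\varphi_0}+(1-\lambda)\mu^{\varphi_1}$.*

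**(c)** *Some relay policy has occupancy measure μ.*

**(d)** *For every μ-integrable $r:\mathcal S\times\mathcal A\to\mathbb R^d$, there is a Markovian policy φ with σ-finite occupancy such that $r$ is $\mu^\varphi$-integrable and $\mu^\varphi(r)=\mu(r)$.*

**Remark:** Lemma 1 below also characterizes when a single Markovian policy generates μ. The known result for finite measures follows by taking $u\equiv1$ there.

**Optimality:** By Section 1.1, the two policies in (b) cannot be reduced to one, the bit in (c) cannot be removed, and (d) does not extend to countably many rewards. The next result shows that the continuum in (a) and the termination hypothesis in (b) are also needed (proof in Appendix A.1).

**Proposition 1.** *There is a countable MDP with two actions, and a policy with finite occupancy at each state, whose occupancy measure is not a finite or countable mixture of occupancy measures of Markovian policies.*

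**Necessity of σ-finiteness:** The standing hypothesis cannot be dropped (proof in Appendix A.2).

**Proposition 2.** *Without σ-finiteness, each of (a)–(d) fails in some MDP with a single state.*

## 3 Direct applications

### 3.1 Constrained control

Fix finitely many reward functions of arbitrary sign. Consider the policies whose occupancy measure is σ-finite and integrates these rewards. By (d), every vector of returns attained in this class is attained by a Markovian member of the class. Restricting to Markovian policies therefore preserves feasibility, the optimal value and its attainment. This holds for any objective and constraints expressed through these returns, including equality constraints.

Dufour and Genadot [4] prove that Markovian policies give the optimal value of constrained total-reward problems under continuity, compactness and Slater conditions. Those conditions are not needed here. On the other hand, they do not assume σ-finiteness.

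### 3.2 Offline data with heavy-tailed episodes

Suppose the behavior policy has σ-finite occupancy, and its episodes terminate but have infinite mean length. Cloning its exact conditional action frequencies can then change the return. This happens in Section 1.1 with reward $1$ for stopping.

By (b), the expected transition counts are nevertheless those of two Markovian agents, each collecting half of the episodes. So any identity that is affine in the occupancy measure, involves only integrable terms, and holds for Markovian behavior policies also holds for this behavior policy.

## 4 Proof of Theorem 2

Fix $w:\mathcal S\to(0,1]$ with $\mu(w)<\infty$. Put $K_n=\{w\ge1/n\}$ and $\|\rho\|_w=|w\rho|$. In Lemmas 1–4, flows are assumed to have totals of finite $w$-mass.

### 4.1 A criterion for being Markovian

Let ν be the total of a flow from $g$. A *cutoff* is a measurable $u:\mathcal S\to[0,1]$ with $\nu(u)<\infty$. Define

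$$J(\nu,u)=\nu\big(w(1-u)\big)+\big|\big(u\bar\nu-g-(u\nu)p\big)^+\big|,\qquad e(\nu)=\inf_uJ(\nu,u).$$

**Lemma 1.**

1. *We have $e(\nu)\le(\nu-\mathcal R\nu)(w)$, and $e(\nu)=0$ if and only if $\mathcal R\nu=\nu$.*
2. *On totals of flows from $g$, the function $e$ is upper semicontinuous for $\|\cdot\|_w$.*
3. *If ν has head α and tail β at some time, then $e(\nu)\le(n+1)\,e(\beta)+2\alpha(K_n^c)$ for every $n$.*

*Proof.* (1) Let $P=P_{\varphi_\nu}$. Choosing $u\bar\nu=\sum_{t<H}gP^t$ makes the second term of $J$ vanish. Letting $H\to\infty$ gives the inequality.

For the converse, we first show that $\nu\ll\mathcal R\nu$. Let $E\subseteq\mathcal S$ be the set where $d\overline{\mathcal R\nu}/d\bar\nu>0$. Both $g$ and $(\mathcal R\nu)p$ are carried by $E$. Hence $p(E^c|s,a)=0$ for ν-a.e. $(s,a)\in E\times\mathcal A$. By induction every $\bar m_t$ is carried by $E$, which proves the claim.

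Let $V=\sum_tP^tw$. Since $(gP^t)(V)\le\nu(w)$ for all $t$, the function $V$ is finite $\mathcal R\nu$-a.e., hence ν-a.e. Put $w_k=w\mathbf 1_{\{V\le k\}}$ and $V_k=\sum_tP^tw_k$. The strong Markov property at the first visit to $\{V\le k\}$ gives $V_k\le k$.

For a cutoff $u$, let $\rho=(u\bar\nu-g-(u\bar\nu)P)^+$. Integrate $V_k$ against the inequality of finite measures $u\bar\nu\le g+\rho+(u\bar\nu)P$. Since $V_k-PV_k=w_k$, we get $\nu(uw_k)\le\mathcal R\nu(w_k)+k|\rho|$. Thus, for $k\geq1$,

$$(\nu-\mathcal R\nu)(w_k)\le kJ(\nu,u).$$

If $e(\nu)=0$, the left side vanishes for all $k$, so $\nu=\mathcal R\nu$.

(2) Replacing $u$ by $u\mathbf 1_{K_n}$ changes $J$ by at most $3\nu(u\mathbf 1_{K_n^c})$, which tends to $0$. So the infimum may be restricted to functions $u$ that vanish outside some $K_n$. Such a $u$ is a cutoff for every ν, and $J(\cdot,u)$ is continuous because $|u\nu-u\nu'|\le n\|\nu-\nu'\|_w$. An infimum of continuous functions is upper semicontinuous.

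(3) Let the tail start from $q$, so that $\bar\alpha+q=g+\alpha p$. Given a cutoff $u$ for β, put $v=\max(u,\mathbf 1_{K_n})$. Then

$$v\bar\nu-g-(v\nu)p\le\big[u\bar\beta-q-(u\beta)p\big]+(v-u)\bar\beta+\big((1-v)\alpha\big)p.$$

The last two measures have masses at most $n\beta(w(1-u))$ and $\alpha(K_n^c)$. Also $\nu(w(1-v))\le\alpha(K_n^c)+\beta(w(1-u))$. Hence $J(\nu,v)\le(n+1)J(\beta,u)+2\alpha(K_n^c)$. ∎

### 4.2 Splitting a flow

The next lemma is the main tool. It splits a flow in two so that, up to a tail, the *projection* of the first part dominates the whole of the second.

**Lemma 2.** *Let a flow from $g$ have total ν and tail β at time $N\ge1$, and let $c\in(0,1)$. There are flows from $g$ whose totals $\nu',\nu''$ satisfy*

$$\nu=(1-c)\nu'+c\nu'',\qquad\nu''\le\mathcal R\nu'+\beta/c.\tag{3}$$

*Proof.* We place a stack of actions at each state. The head of the flow is blended into one bottom layer, and the later steps lie above it in time order. The mass $(1-c)g$ is released first and consumes the stacks from the bottom. The mass $cg$ is released afterwards.

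Identify measures on $\mathcal S$ with their densities with respect to $\bar\nu$. Relations between densities are meant a.e. Let α be the head, and set

$$\varphi=\varphi_\alpha,\quad P=P_\varphi,\quad q=\bar m_N,\quad L_k=\sum_{t<k}\bar m_t,\quad L=L_N.$$

Then $L_k\uparrow1$ and

$$L+q=g+LP.\tag{4}$$

*Step 1: a comparison principle.* We claim that

$$0\le\zeta\le L\ \text{ and }\ \zeta+q\le\zeta P\text{ on }\{\zeta>0\}\quad\Longrightarrow\quad\zeta=0.\tag{5}$$

Let $E=\{\zeta>0\}$. The measure ζ is finite, so integrating over $E$ forces $q(E)=0$ and $P(s,E)=1$ for a.e. $s\in E$. Evaluating (4) on $E$ then gives

$$g(E)+\int_{E^c\times\mathcal A}p(E|s,a)\,d\alpha=0.$$

By induction, $\bar m_t(E)=0$ for all $t<N$. So $L=0$ on $E$, and $\zeta=0$.

*Step 2: the stacks.* For $x\in[0,1)$, let $\psi(\cdot|s,x)=\varphi(\cdot|s)$ if $x<L(s)$. Let $\psi(\cdot|s,x)=\varphi_{m_t}(\cdot|s)$ if $L_t(s)\le x<L_{t+1}(s)$ with $t\ge N$. For measurable $v:\mathcal S\to[0,1]$, put

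$$\Phi(v)(ds,da)=\bar\nu(ds)\int_0^{v(s)}\psi(da|s,x)\,dx,\qquad T(v)=\Phi(v)p.$$

Both maps are monotone and continuous along increasing sequences. The state marginal of $\Phi(v)$ is $v$. For $k\ge N$ we have $\Phi(L_k)=\sum_{t<k}m_t$, and $\Phi(1)=\nu$. Consequently

$$g+T(L_k)=L_{k+1}\ \ (k\ge N),\qquad g+T(1)=1,\qquad T(v)\ge(v\wedge L)P.\tag{6}$$

Define $u_0=0$ and $u_{k+1}=(1-c)g+T(u_k)$. This sequence increases to some $u\le1$ with $u=(1-c)g+T(u)$. Next define $v_0=u$ and $v_{k+1}=g+T(v_k)$. This sequence increases to some $v\le1$ with $v=g+T(v)$.

The increments $\Phi(u_{k+1})-\Phi(u_k)$ form a flow from $(1-c)g$, because $u_{k+2}-u_{k+1}=T(u_{k+1})-T(u_k)$. Likewise, the increments $\Phi(v_{k+1})-\Phi(v_k)$ form a flow from $v_1-v_0=cg$.

*Step 3: the stacks are exhausted.* Put $\zeta=(L-v)^+$. By (4) and (6), on $\{\zeta>0\}$,

$$\zeta+q=L+q-v\le LP-(v\wedge L)P=\zeta P.$$

So $v\ge L$ by (5). The first identity in (6) now gives $v\ge L_k$ for all $k\ge N$ by induction. Thus $v=1$. Therefore

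$$\nu'=\frac{\Phi(u)}{1-c},\qquad\nu''=\frac{\nu-\Phi(u)}{c}$$

are totals of flows from $g$, and they satisfy the identity in (3).

*Step 4: domination.* Let $y=(L-u)^+$ and $B=\{y>0\}$. The part of the stacks above $u$ consists of the unused bottom layer and part of the tail, so

$$c\nu''\le y\otimes\varphi+\beta.\tag{7}$$

On $B$, the measure $\Phi(u)$ uses only the bottom layer. We may therefore choose $\varphi_{\nu'}=\varphi$ on $B$. Let τ be the state marginal of $c\mathcal R\nu'$. Then

$$\tau=cg+\tau P_{\varphi_{\nu'}}\ge cg+(y\wedge\tau)P.$$

On $B$, (4) and (6) give $y+q=L+q-u\le cg+yP$. Subtracting, we see that $\zeta=(y-\tau)^+$ satisfies the hypotheses of (5). Hence $y\le\tau$, so $y\otimes\varphi\le c\mathcal R\nu'$. Together with (7), this proves (3). ∎

### 4.3 Mixtures: proof of (a)

**Lemma 3.** *Let ν be the total of a flow from $g$, and let $\delta>0$. There is a random flow from $g$, taking finitely many values, whose total $\nu^*$ satisfies $\mathbb E\nu^*=\nu$ and $\mathbb P(e(\nu^*)>\delta)\le\delta$.*

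*Proof.* Start from $\nu_0=\nu$. Given $\nu_k$, apply Lemma 2 with $c=1/2$ and a tail of $w$-mass at most $2^{-k}$. Toss a fair coin, and let $\nu_{k+1}$ be $\nu_k'$ on heads and $\nu_k''$ on tails.

Then $W_k=\nu_k(w)$ is a nonnegative martingale, so it converges almost surely. On heads, Lemma 1(1) and (3) give

$$e(\nu_{k+1})\le\nu_k'(w)-\nu_k''(w)+2^{1-k}=2(W_{k+1}-W_k)+2^{1-k}.$$

Heads occur infinitely often, so $\tau=\inf\{k:e(\nu_k)\le\delta\}$ is almost surely finite. Take $\nu^*=\nu_{\tau\wedge k}$ for a large deterministic $k$. ∎

We prove (a) for the total μ of any flow with $\mu(w)<\infty$, from any finite initial measure. Part (d) will use this generality.

We construct random flows $m^n$ with totals $\nu_n$. They are measurable for increasing finite σ-algebras $\mathcal F_n$ on $[0,1]$, generated by intervals of positive length. Let $m^0$ be the given flow. On each atom of $\mathcal F_n$, proceed as follows.

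1. By Lemma 1(2), choose $\epsilon_n\in(0,1]$ such that $\|\nu-\nu_n\|_w\le\epsilon_n$ implies $e(\nu)\le e(\nu_n)+2^{-n}$.
2. Choose $N_n>N_{n-1}$ (with $N_{-1}=0$) such that the tail $\beta_n$ of $m^n$ at $N_n$ has $\beta_n(w)\le2^{-n}\epsilon_n$. Let $\alpha_n$ be the head.
3. Choose $j$ with $\alpha_n(K_j^c)\le2^{-n}$. Obtain $m^{n+1}$ by replacing the tail with the random flow of Lemma 3, for $\delta=2^{-n}/(j+1)$.

Then $\mathbb E[\nu_{n+1}|\mathcal F_n]=\nu_n$, and Lemma 1(3) gives

$$\mathbb P\big(e(\nu_{n+1})>3\cdot2^{-n}\big)\le2^{-n}.\tag{8}$$

The terms before time $N_n$ never change after stage $n$. So the flows stabilize term by term to a flow with total $\nu_\infty$, and $\alpha_n\uparrow\nu_\infty$. For $k\ge n$ we have $\nu_n=\mathbb E[\alpha_k+\beta_k|\mathcal F_n]$ and $\beta_k(w)\le2^{-k}$. Monotone convergence gives $\mathbb E[\nu_\infty|\mathcal F_n]=\nu_n$. In particular $\mathbb E\nu_\infty=\mu$, and $\nu_\infty(w)<\infty$ almost surely.

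Both $\nu_\infty$ and $\nu_n$ dominate $\alpha_n$, so

$$\mathbb E\big[\|\nu_\infty-\nu_n\|_w\,\big|\,\mathcal F_n\big]\le2\beta_n(w)\le2^{1-n}\epsilon_n.$$

Now apply Markov's inequality, (8) and the Borel–Cantelli lemma. Almost surely, $\|\nu_\infty-\nu_n\|_w\le\epsilon_n$ for all large $n$, and $e(\nu_n)\to0$. By the choice of $\epsilon_n$, we get $e(\nu_\infty)=0$. Hence $\nu_\infty=\mathcal R\nu_\infty$ almost surely.

It remains to check measurability. Each $\alpha_n$ takes finitely many values, all absolutely continuous with respect to μ because $\mathbb E\alpha_n\le\mu$. Taking the supremum of their densities gives a jointly measurable $f$ with $\nu_\infty(z)=f(z,\cdot)\mu$. Let $\varphi_z(da|s)$ be the normalization of $f(z,s,a)\varphi_\mu(da|s)$, and use $\varphi_\mu$ where the normalizing constant is $0$ or $\infty$. For almost every $z$, this kernel disintegrates $\nu_\infty(z)$ and therefore generates it. ∎

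### 4.4 Two policies: proof of (b)

For terminating flows, it is enough to discard an arbitrarily small fraction.

**Lemma 4.** *Let ν be the total of a terminating flow from $g$. For $k\ge2$ and $c_k=1/k$, there are decompositions $\nu=(1-c_k)\nu_k'+c_k\nu_k''$ into totals of flows from $g$ such that $e(\nu_k')\to0$.*

*Proof.* Since $\nu(w+\kappa)<\infty$, we can apply Lemma 2 with $c=c_k$ and a tail of $(w+\kappa)$-mass at most $c_k^2$. Then $\nu_k'\le2\nu$ and $\nu_k''(w)\le2\nu(w)+c_k$. As $\nu_k'-\nu=c_k(\nu_k'-\nu_k'')$, we get $\|\nu_k'-\nu\|_w\to0$.

By (1), $\nu_k'(\kappa)$ and $\nu_k''(\kappa)$ are at most $|g|$, and their weighted average is $|g|$. So both equal $|g|$. By (3), the measure $\eta_k=\nu_k'-\mathcal R\nu_k'\le2\nu$ therefore satisfies $\eta_k(\kappa)\le c_k$. By Lemma 1(1), it suffices to show that $\eta_k(w)\to0$.

Write $\varphi=\varphi_\nu$, $\varphi_k=\varphi_{\nu_k'}$ and $P=P_\varphi$. Let $h_H(s)$ and $h_H^k(s)$ be the probabilities of terminating within $H$ steps from $s$ under φ and $\varphi_k$. By (2),

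$$\eta_k(h_H^k)=H\eta_k(\kappa)\xrightarrow[k\to\infty]{}0.\tag{9}$$

Let $\Delta_k(s)=|\varphi_k(\cdot|s)-\varphi(\cdot|s)|\le2$. Then $\nu(w\Delta_k)\le2\|\nu_k'-\nu\|_w\to0$. Coupling the two policies until they first disagree gives $|h_H^k-h_H|\le\sum_{t<H}P^t\Delta_k$. Each measure $(w\bar\nu)P^t$ is finite and at most $\bar\nu$, hence absolutely continuous with respect to $w\bar\nu$. It follows that $\nu(w|h_H^k-h_H|)\to0$. With (9), this gives $\eta_k(wh_H)\to0$. Therefore

$$\limsup_k\eta_k(w)\le2\nu\big(w\mathbf 1_{\{h_H<1/H\}}\big)\xrightarrow[H\to\infty]{}2\nu(w\mathbf 1_Z),$$

where $Z$ is the set of states from which φ almost surely never terminates.

For $s\in Z$ we have $P(s,Z)=1$. So $p(Z|s,a)=1$ for ν-a.e. $(s,a)\in Z\times\mathcal A$, and $\bar m_t(Z)$ is nondecreasing in $t$. It also tends to $0$, because the flow terminates. Hence $\nu(Z)=0$. ∎

We finish with Baire's theorem. Let $\mathcal X$ be the set of pairs $(m^0,m^1)$ of flows from $p_0$ whose totals satisfy $\lambda\nu^0+(1-\lambda)\nu^1=\mu$. Give it the metric $\sum_{i,t}\|m_t^i-n_t^i\|_w$. It is nonempty, since it contains two copies of the flow of π. By (1), every flow occurring in $\mathcal X$ is terminating.

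The space $\mathcal X$ is complete. The only point to check is that $\bar m^i_{t+1}=m^i_tp$ passes to limits. All the measures are bounded by $\mu/\min(\lambda,1-\lambda)$. For measurable $E\subseteq K_n$, the function $p(E|\cdot)$ is μ-integrable by (1). So dominated convergence applies.

By Lemma 1(2), the sets $O_{i,\epsilon}=\{e(\nu^i)<\epsilon\}$ are open. We show that $O_{0,\epsilon}$ is dense. The case $i=1$ is symmetric.

Given a pair, first replace each $m^i$ by $(1-\theta)m^i+\theta(\lambda m^0+(1-\lambda)m^1)$, with $\theta>0$ small. The new pair is in $\mathcal X$ and close to the old one. For this pair, $m^1-c'm^0$ is a flow whenever $0\le c'\le\theta\min(\lambda,1-\lambda)$, since it is a nonnegative combination of the original flows.

Cut both flows at a time $M$, with heads $\alpha^i$ and tails $\beta^i$. Choose $n$ with $2\alpha^0(K_n^c)<\epsilon/2$. By Lemma 4, write $\beta^0=(1-c)\beta'+c\beta''$ with

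$$(n+1)e(\beta')<\epsilon/2,\qquad c':=\frac{\lambda c}{(1-\lambda)(1-c)}\le\theta\min(\lambda,1-\lambda).$$

Replace the two tails by the flows with totals

$$\beta'\qquad\text{and}\qquad(\beta^1-c'\beta^0)+c'\beta''.$$

Their initial measures are unchanged, and so is their weighted total $\lambda\beta^0+(1-\lambda)\beta^1$. The resulting pair thus lies in $\mathcal X$, and it lies in $O_{0,\epsilon}$ by Lemma 1(3). This replacement moves the pair by at most

$$\frac{2\big(\lambda\beta^0+(1-\lambda)\beta^1\big)(w)}{\min(\lambda,1-\lambda)},$$

which tends to $0$ as $M\to\infty$. This proves density.

Baire's theorem gives a pair in $\bigcap_{i,k}O_{i,1/k}$. By Lemma 1(1), both of its totals are generated by Markovian policies. ∎

### 4.5 One bit: proof of (c)

Choose a subsequence $G_0\subseteq G_1\subseteq\cdots$ of $(K_j)$ as follows. Let $D_n$ count the times $t$ such that $S_t\in G_n$ and at least one of $S_0,\dots,S_{t+1}$ lies in $\mathcal S\setminus G_{n+1}$. Since $\mu(G_n)<\infty$, dominated convergence lets us take $G_{n+1}$ so large that $\mathbb E^\pi D_n\le2^{-n}$. Set

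$$R_0=G_0,\quad R_n=G_n\setminus G_{n-1},\quad Z_0=\bigcup_kR_{4k},\quad Z_1=\bigcup_kR_{4k+2}.$$

Run π and record the bit $B_t$ of Definition 1. The pair $(S_t,B_t)$ is the state of an MDP on $\mathcal S\times\{0,1\}$ whose Markovian policies are relay policies. The occupancy measure $\hat\mu$ of π in this MDP has marginal μ on $\mathcal S\times\mathcal A$. By Lemma 1(1), it suffices to prove $e(\hat\mu)=0$.

For $n$ a positive multiple of $4$, let

$$C_n=(G_n\times\{0,1\})\cup(R_{n+1}\times\{0\}).$$

Let $I_n$ count the times $t\ge1$ at which $(S_t,B_t)$ enters $C_n$ from its complement. By (1),

$$J(\hat\mu,\mathbf 1_{C_n})\le\mu(w\mathbf 1_{G_n^c})+\mathbb E^\pi I_n.$$

The bit does not change on $R_{n+1}$. An entrance at time $t$ is of one of three kinds.

- **$S_t\in R_{n+1}$ and $B_t=0$.** Then $B_{t-1}=0$, so $S_{t-1}\notin G_{n+1}$. Also $S_{t-1}\notin R_{n+2}$, because $R_{n+2}\subseteq Z_1$. Thus $t$ is counted by $D_{n+1}$.
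- **$S_t\in G_n$, and the trajectory has already been outside $G_{n+1}$.** Then $t$ is counted by $D_n$.
- **$S_t\in G_n$, and the trajectory has stayed in $G_{n+1}$.** Then $t$ ends a sojourn in $R_{n+1}$ with bit $1$. This sojourn did not start at time $0$, since the bit would then be $0$. Let $t'$ be the time just before it. We have $S_{t'}\in G_n$ and $B_{t'}=1$. As $R_n\subseteq Z_0$, this forces $S_{t'}\in G_{n-1}$. So $t'$ is counted by $D_{n-1}$, and distinct entrances give distinct times $t'$.

Hence $I_n\le D_{n-1}+D_n+D_{n+1}$, and $J(\hat\mu,\mathbf 1_{C_n})\to0$. ∎

### 4.6 Finitely many returns: proof of (d)

Let $\mathcal V\subseteq\mathbb R^d$ be the convex set of vectors $\nu(r)$, where ν ranges over totals of flows from $p_0$ with $\nu(w+\|r\|)<\infty$. Every point of a convex set in $\mathbb R^d$ lies in the relative interior of exactly one face [14, Theorem 18.2]. Let $F$ be this face for $x=\mu(r)$, and let $k=\dim F$.

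A random vector in $\mathcal V$ with mean $x$ lies in $F$ almost surely. This is clear if $F=\mathcal V$. Otherwise, take a supporting hyperplane at $x$ that does not contain $\mathcal V$. It contains $F$, and almost surely the random vector. Intersect $\mathcal V$ with it and use induction on the dimension.

Choose affinely independent points $x_i=\nu_i(r)\in F$, for $0\le i\le k$, whose average is $x$. Cut their flows at time $N$ into heads $\alpha_i$ and tails $\beta_i$, with the tails starting from $q_i$. Let $\alpha,\beta,q$ denote the averages over $i$.

Section 4.3 gives $\beta=\int_0^1\beta^z\,dz$, where $\beta^z$ is generated from $q$ by a Markovian policy $\varphi_z$. The vectors $(\alpha+\beta^z)(r)$ lie in $\mathcal V$ for almost every $z$ and have mean $x$. We can therefore fix $z$ such that

$$(\alpha+\beta^z)(r)\in F,\qquad\beta^z(w)<\infty,\qquad\beta^z(\|r\|)\le\beta(\|r\|).$$

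Let $\beta_i^*$ be the occupancy measure of $\varphi_z$ from $q_i$, and put $x_i^*=(\alpha_i+\beta_i^*)(r)\in\mathcal V$. The $\beta_i^*$ have average $\beta^z$. So the average of the $x_i^*$ lies in the face $F$, and hence each $x_i^*$ does. Moreover,

$$\|x_i^*-x_i\|\le\beta_i(\|r\|)+(k+1)\beta(\|r\|)\xrightarrow[N\to\infty]{}0.$$

Barycentric coordinates in the affine hull of $F$ depend continuously on the vertices. So for large $N$ we have $x=\sum_i\theta_ix_i^*$ for some probability vector θ.

The total $\nu=\sum_i\theta_i(\alpha_i+\beta_i^*)$ satisfies $\nu(r)=x$ and $\nu(w+\|r\|)<\infty$. Its tail is generated by the single policy $\varphi_z$ from $\sum_i\theta_iq_i$, so $e$ vanishes on that tail. Letting $n\to\infty$ in Lemma 1(3) gives $e(\nu)=0$. Hence a Markovian policy generates ν. ∎

## 5 Conclusion

Once the occupancy measure is infinite, a single Markovian policy may fail to reproduce it. Under σ-finiteness, one bit of memory or one initial random draw restores exact equality. The draw can be a fair coin when episodes terminate, and neither device is needed to match finitely many returns. These are existence results: the proofs do not give a procedure for estimating the policies from data.

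## References

[1] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[2] C. Derman and R. Strauch. A note on memoryless rules for controlling sequential control processes. *Ann. Math. Statist.* 37, 1966.

[3] P. Diaconis and W. Fulton. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino* 49, 1991.

[4] F. Dufour and A. Genadot. A convex programming approach for discrete-time Markov decision processes under the expected total reward criterion. arXiv:1903.08853.

[5] F. Dufour and T. Prieto-Rumeau. Absorbing Markov decision processes. arXiv:2309.07059.

[6] E. Feinberg and U. Rothblum. Splitting randomized stationary policies in total-reward Markov decision processes. *Math. Oper. Res.* 37, 2012.

[7] E. Feinberg and I. Sonin. Notes on equivalent stationary policies in Markov decision processes with total rewards. *Math. Methods Oper. Res.* 44, 1996. (Its main result is cited from memory. No proof above relies on it.)

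[8] S. Kiefer, R. Mayr, M. Shirmohammadi and P. Totzke. Transience in countable MDPs. *CONCUR*, 2021. arXiv:2012.13739.

[9] R. Laroche, R. Tachet des Combes and J. Buckman. Non-Markovian policies occupancy measures. arXiv:2205.13950.

[10] R. Laroche and R. Tachet des Combes. On the occupancy measure of non-Markovian policies in continuous MDPs. *ICML*, PMLR 202, 2023.

[11] L. Levine and Y. Peres. Scaling limits for internal aggregation models with multiple sources. arXiv:0712.3378.

[12] D. Ornstein. On the existence of stationary optimal strategies. *Proc. Amer. Math. Soc.* 20, 1969.

[13] A. Piunovskiy and Y. Zhang. Extreme occupation measures in Markov decision processes with an absorbing state. *SIAM J. Control Optim.* 62, 2024. arXiv:2307.03158.

[14] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

## A Theory

### A.1 Proof of Proposition 1

**The MDP.** The states form a rooted tree, and the episode starts at the root. A vertex $v$ at depth $n-1$ has $2^n$ children $vj$, for $1\le j\le2^n$. The action "down" moves to $vj$ with probability $q_{n,j}$ proportional to $4^{-nj}$. The action "up" moves to the parent, and terminates the episode if played at the root.

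Consider any policy that never terminates and has finite occupancy $\mu$ at each state. Almost surely it visits each vertex finitely often, so it escapes along a ray $(X_n)_{n\ge0}$ from the root. Let $\omega(v)$ be the probability that this ray contains $v$. Counting the crossings of one edge in both directions gives

$$\omega(vj)=\mu(v,\text{down})\,q_{n,j}-\mu(vj,\text{up}).\tag{10}$$

So ω depends linearly on the occupancy measure.

**The policy.** The policy π performs rejection sampling. From the last accepted vertex $v$, initially the root, it plays down. It accepts the resulting child $vj$ with probability $q_{n,2^n}/q_{n,j}$. Otherwise it plays up and tries again.

Each level takes a geometric number of trials, so every state has finite occupancy. The policy never terminates, and the accepted child is uniform. Hence the ray has the uniform law $U$, with $U(vj)=2^{-n}U(v)$.

**No Markovian component has positive weight.** Suppose a countable mixture equal to $\mu^\pi$ gives weight $\lambda>0$ to a Markovian policy φ. Every component of positive weight has finite occupancy at each state and never plays up at the root. By (10), the ray law ω of φ satisfies $\omega\le U/\lambda$.

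Let $\epsilon_x$ be the probability that φ, started at $x$, never visits the parent of $x$. Decomposing according to the last crossing of an edge gives

$$\omega(vj)=\mu^\varphi(v,\text{down})\,q_{n,j}\,\epsilon_{vj}.$$

Call a vertex $x$ at depth $n$ *open* if $\epsilon_x>2^{-n}$. Suppose $v$ has an open child, and let $vi$ be the one of smallest index. For $j>i$,

$$\omega(vj)\le\mu^\varphi(v,\text{down})\,4^{-n}q_{n,i}\le2^{-n}\omega(vi).$$

The open children of $v$ therefore have total ω-mass at most $2\omega(vi)\le2^{1-n}U(v)/\lambda$. Summing over $v$ gives $\mathbb P(X_n\text{ is open})\le2^{1-n}/\lambda$.

By Borel–Cantelli, there is almost surely some $k\ge1$ such that no $X_n$ with $n>k$ is open. For every such $n$, the chain started at the vertex $X_n$ hits the vertex $X_k$ with probability

$$\prod_{i=k+1}^n(1-\epsilon_{X_i})\ge1-2^{-k}\ge\tfrac12.$$

For each fixed vertex $x$, Lévy's zero–one law gives the following. Almost surely, if the chain is infinitely often at states from which it hits $x$ with probability at least $1/2$, then it visits $x$ infinitely often. The trajectory visits every $X_n$, and there are only countably many vertices. So almost surely some vertex is visited infinitely often. This contradicts finite occupancy. ∎

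### A.2 Proof of Proposition 2

Take one state and countably many looping actions $a_0,a_1,\dots$, and let π play $a_t$ at time $t$. Every action has occupancy $1$, while the state has infinite occupancy. Under a Markovian policy, every action has occupancy $0$ or $\infty$. The same is true of any mixture of Markovian policies, and with a single state every relay policy is Markovian. So (a) and (c) fail, and (d) fails for $r=\mathbf 1_{\{a_0\}}$.

For (b), take one state with two actions, "loop" and "stop". Let π stop at an almost surely finite time of infinite mean. In a two-policy mixture with the same occupancy, both components must stop almost surely. Each then has a geometric episode length, so the mixture has finite total occupancy. This is a contradiction. ∎
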